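# GLOBAL Q-LINEAR CONVERGENCE AND ACTIVE SET IDENTIFICATION OF ADMM ON NOISY PENALIZED REGRESSION PROBLEMS: THE PRICE OF ISOTROPY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We bound the number of iterations that ADMM needs on least-squares problems penalized by an $\ell_{2,1}$ norm composed with a linear operator. Dohmatob, Eickenberg, Thirion and Varoquaux proved local Q-linear convergence under two hypotheses on the unknown limit. We remove both hypotheses, and the locality, for data that carry Gaussian noise. The penalty is not perturbed, so the multipliers need not be unique. With high probability, ADMM contracts from its first iteration, reaches accuracy $\varepsilon$ in $L^{O(h+1)}\log(2/\varepsilon)$ iterations, and reveals the active set in $L^{O(h+1)}$ iterations. Here $L$ bounds the size of the problem and the inverse noise level, and $h$ is an integer that depends only on the penalty. Anisotropic TV has $h=0$, hence polynomial complexity. The order of the exponent is optimal: on isotropic TV and on Sparse Variation, ADMM can need exponentially many iterations despite the noise, whatever its tuning parameter.

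***Index Terms*—** ADMM, linear convergence, activity identification, total variation, smoothed analysis

## 1 Introduction

ADMM is a standard solver for the penalized regression problem

$$\underset{w\in\mathbb R^p}{\text{minimize}}\ \ F(w):=\tfrac12\|Xw-y\|^2+J(w),\qquad J(w):=\lambda\sum_{j\in[d]}\|K_jw\|, \tag{1}$$

where $X\in\mathbb R^{n\times p}$, $\lambda>0$, and $K_1,\dots,K_d$ are blocks of rows, of any sizes, that partition a nonzero matrix $K\in\mathbb R^{q\times p}$.

Dohmatob et al. [1, Theorem 1] proved support identification and Q-linear convergence near a fixed point of the algorithm. Their rate requires that no block of that point lie on the soft-thresholding boundary, and that the Jacobian there have spectral radius below one. Their theorem does not say when this happens, how long the local regime takes to start, or how close to one the rate may be. Later results likewise involve constants of the individual instance (Section 3).

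This paper answers these questions for noisy data. Theorem 1 gives a global rate and an identification time for every $K$, in terms of quantities that do not involve the solution. Theorem 2 gives a matching lower bound and separates isotropic from anisotropic TV exponentially.

### 1.1 Notation and terminology

Norms are Euclidean or spectral, and $K^+$ is the pseudo-inverse. For $A\subseteq[d]$, $K_A$ and $z_A$ collect the blocks indexed by $A$, and $J_A(w):=\lambda\sum_{j\in A}\|K_jw\|$. We write

$$S(w):=\{j:K_jw\ne0\},\qquad I(w):=[d]\setminus S(w),\qquad V(w):=\ker K_{I(w)}.$$

For $j\in S(w)$, put $\nu_j:=K_jw/\|K_jw\|$ and let $P_j$ be the projector onto $\nu_j^\perp$. The optimal value is $F^*$. Let $\chi$ be the largest norm of the pseudo-inverse of a matrix formed by a subset of the rows of $K$.

A *splitting* is a partition of $[d]$ into classes whose row spaces are linearly independent; a single class is allowed. If we take a vector of $\operatorname{Im}K$ and set its blocks outside one class to zero, it stays in $\operatorname{Im}K$. A sequence of blocks is *increasing* if each has a row outside the span of the rows of its predecessors.

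The **depth** $h$ of the penalty is the least integer for which some splitting has no class containing an increasing sequence of $h+1$ blocks of size at least two. Always $h\le p$.

### 1.2 The ADMM iterates for problem (1)

Let $\rho>0$ and $\kappa:=\lambda/\rho$, and let $\operatorname{soft}_\kappa$ be blockwise soft-thresholding. The split variable $z$ and the scaled dual variable $u$ are determined by $x=z+u$. One iteration $x\mapsto T(x)$ reads

$$\begin{aligned}
&z=\operatorname{soft}_\kappa(x),\qquad u=x-z,\\
&w=(\rho K^TK+X^TX)^{-1}\big(\rho K^T(z-u)+X^Ty\big),\\
&T(x)=Kw+u.
\end{aligned}\tag{2}$$

For $x=x^{(k)}$, these vectors are called $z^{(k)},u^{(k)},w^{(k+1)},x^{(k+1)}$.

The matrix $G:=\rho K(\rho K^TK+X^TX)^{-1}K^T$ satisfies $0\preceq G\preceq\mathrm{Id}$, and

$$T(x)=Gz+(\mathrm{Id}-G)u+T(0)=\tfrac12x+\tfrac12(2G-\mathrm{Id})(z-u)+T(0).\tag{3}$$

Since $x\mapsto z-u$ is nonexpansive, so is $T$, as is well known [2]. Let $D(x)$ be the distance from $x$ to the set of fixed points of $T$.

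**Assumptions.** Fix arbitrary $\bar X,\bar y$ and $\sigma\in(0,1]$. Let $\Gamma$ and $g$ have independent standard Gaussian entries. We take $y=\bar y+\sigma g$ and allow either of two models:

- **(A)** $X=\bar X$ is injective, as in denoising.
- **(B)** $X=\bar X+\sigma\Gamma$ and $n\ge\dim\ker K$.

The inequality in (B) is necessary for (2) to be defined, and it allows $n\ll p$.

Let $L\ge10$ be any upper bound on

$$n,\ p,\ q,\ \|\bar X\|,\ \|\bar y\|,\ \|K\|,\ \chi,\ \lambda,\ 1/\lambda,\ 1/\sigma,$$

and also on $\|X^+\|$ in model (A). The letter $C$ denotes absolute constants that may change from line to line, and **$a\lesssim b$ means $a\le L^Cb$**.

### 1.3 Examples

Suppose each row of $K$ is a multiple of some $e_i$ or $e_i-e_{i'}$, with a coefficient of modulus at least $c_0$. Then $\chi\le p/c_0$. Indeed, the unweighted matrix is totally unimodular, so a consistent subsystem with right-hand side $b$ has a basic solution of norm at most $p\|b\|/c_0$. This applies to all the following examples.

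**Penalties of small depth.** The Lasso, the Fused-Lasso on any graph, and anisotropic TV and TV-L1 have $h=0$. The Group-Lasso and the sparse Group-Lasso have $h\le1$.

**Isotropic TV and Sparse Variation.** Isotropic TV on a grid has the blocks $(w_{i,j}-w_{i+1,j},\,w_{i,j}-w_{i,j+1})$. Sparse Variation on a signal, with equal mixing weights, has the blocks $(w_j,\,w_j-w_{j+1})$ up to scale. Differences that leave the domain are omitted. For these penalties, and for isotropic TV-L1, we use $h\le p$.

## 2 Our contributions

### 2.1 Preliminaries

A point $w$ solves (1) if and only if it has a *multiplier*, that is, a vector $v$ with

$$K^Tv=X^T(y-Xw),\qquad \max_j\|v_j\|\le\lambda,\qquad\langle v,Kw\rangle=J(w).$$

Then $v_j=\lambda\nu_j$ on $S(w)$. All solutions share $Xw$ and $J(w)$, so they share their multipliers. By (2), the fixed points of $T$ are the vectors $Kw+v/\rho$ with $w$ a solution and $v$ a multiplier.

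Call $w$ a *candidate* if it minimizes $F$ on $V(w)$. Writing $I=I(w)$, the vector

$$\xi(w):=X^T(y-Xw)-\lambda\sum_{j\in S(w)}K_j^T\nu_j$$

then lies in $V(w)^\perp=\operatorname{Im}K_I^T$. Define

$$\alpha(w):=\min\Big\{\max_{j\in I}\|v_j\|/\lambda\ :\ K_I^Tv_I=\xi(w)\Big\},$$

with $\alpha(w)=0$ if $I$ is empty. The solutions are exactly the candidates with $\alpha\le1$. If $\alpha(w)<1$, every solution lies in $V(w)$.

For a candidate $w$,

$$Kw\ne0\ \text{ or }\ \alpha(w)\ge\tfrac12\quad\Longrightarrow\quad\|X\|\,\|y-Xw\|\ge\lambda/(2\chi).\tag{4}$$

To see this, write $X^T(y-Xw)=K^Tv$ with $\|v\|\le\chi\|X\|\|y-Xw\|$. If $Kw\ne0$, then $\langle v,Kw\rangle=J(w)\ge\lambda\|Kw\|$, so $\|v\|\ge\lambda$. If $Kw=0$, then $\|v\|\ge\lambda\alpha(w)$.

Each of the next three lemmas discards an event of probability at most $L^{-2}$, in addition to those already discarded.

**Lemma 2.1.** *We have $\|X\|,\|y\|\lesssim1$, and $\|w\|\lesssim\|Xw\|+\|Kw\|$ for all $w$. In particular, $\{F\le F^*+1\}$ lies in a centered ball of deterministic radius $R=L^C$.*

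*Proof.* The first bounds follow from Markov's inequality. Next, $\|Xa\|\gtrsim\|a\|$ on $\ker K$. This is clear in model (A). In model (B), the matrix of $X$ in an orthonormal basis of $\ker K$ has at most $n$ independent Gaussian columns. Each lies within distance $t$ of the span of the others with probability at most $t/\sigma$. If none does, the least singular value is at least $t/\sqrt p$. Take $t=L^{-5}$.

Finally, $\operatorname{dist}(w,\ker K)\le\chi\|Kw\|$ and $F^*\le\|y\|^2/2$, which give the remaining claims. □

**Lemma 2.2 (Isolation).** *For a deterministic $\eta=L^{-C}\le\frac12$, no candidate satisfies $1-\eta<\alpha(w)\le1+\eta$.*

*Proof.* Fix $I\subseteq[d]$ and put $V=\ker K_I$. Let $\mathcal A_I$ be the event that some candidate has $I(w)=I$. Every convex term of $F$ is affine between two such candidates. They therefore share $r=y-Xw$ and the $\nu_j$, and hence the values $\xi_I$ and $\alpha_I$.

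The events $\mathcal A_I\cap\{\alpha_I<1\}$ are disjoint. Indeed, on such an event $I$ is the set of blocks that vanish at every solution.

We may assume $V^\perp\ne\{0\}$, since otherwise $\alpha_I=0$. We condition on data that determine the minimizers of $F$ on $V$.

- In model (B), condition on $y$ and $X|_V$. Then $\xi_I$ is Gaussian in $V^\perp$ with covariance $\sigma^2\|r\|^2\mathrm{Id}$. By Lemma 2.1 and (4), we need only consider conditioning values with $1\lesssim\|r\|\le\|y\|\lesssim1$.
- In model (A), condition on $\Pi y$, where $\Pi$ projects onto $XV$. We need only consider $\|\Pi y\|\lesssim1$. The random part of $\xi_I$ is $X^T(\mathrm{Id}-\Pi)y$. Its variance along a unit vector $a\in V^\perp$ is $\sigma^2\operatorname{dist}(Xa,XV)^2\ge\sigma^2/\|X^+\|^2$.

In both cases the conditional mean and the inverse covariance have norm $\lesssim1$. The set

$$Z:=\{K_I^Tv_I:\ \|v_j\|\le(1+\eta)\lambda\text{ for }j\in I\}$$

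has radius $\lesssim1$, so the conditional density $\varphi$ of $\xi_I$ satisfies $\|\nabla\log\varphi\|\lesssim1$ on $Z$. With $\vartheta=(1-\eta)/(1+\eta)$, this gives

$$\int_{\vartheta Z}\varphi=\vartheta^{\dim V^\perp}\int_Z\varphi(\vartheta\xi)\,d\xi\ \ge\ (1-L^C\eta)\int_Z\varphi,$$

where $C$ does not depend on $\eta$. If $L^C\eta\le\frac12$, we obtain, conditionally,

$$\mathbb P(1-\eta<\alpha_I\le1+\eta)\le2L^C\eta\ \mathbb P(\alpha_I\le1-\eta).$$

Integrate over the retained conditioning values in $\mathcal A_I$ and sum over $I$. By disjointness, the total is at most $2L^C\eta$. Choose $\eta=L^{-C-3}$. □

For $a\in V(w)$, the second derivative of $F$ at $w$ along $a$ is

$$H_w(a):=\|Xa\|^2+\lambda\sum_{j\in S(w)}\frac{\|P_jK_ja\|^2}{\|K_jw\|}.$$

**Lemma 2.3 (Curvature).** *Every solution $w$ satisfies $H_w(a)\gtrsim\|a\|^2$ on $V(w)$.*

*Proof.* This is clear in model (A). In model (B), let $\psi(X)$ be the minimum of $F$ over $\|w\|\le2R$, so that $0\le\psi\le\|y\|^2/2$. For $E=e_ie_l^T$, put

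$$\Theta_{il}(t):=4R^2-t^{-2}\big(\psi(X+tE)+\psi(X-tE)-2\psi(X)\big).$$

Testing both perturbed problems with the minimizer for $X$ gives $\Theta_{il}(t)\ge0$. Translating the Gaussian density gives

$$\mathbb E\big[\psi(X+tE)+\psi(X-tE)\big]=2e^{-t^2/(2\sigma^2)}\,\mathbb E\big[\psi(X)\cosh(t\Gamma_{il}/\sigma)\big]\ge(2-t^2/\sigma^2)\,\mathbb E\psi(X).$$

Thus $\mathbb E\Theta_{il}(t)\lesssim1$, uniformly in $t$. Let $\Theta_{il}$ be the lower limit along a fixed sequence $t\to0$. By Fatou's lemma and Markov's inequality, $\sum_{i,l}\Theta_{il}\lesssim1$ outside an event of probability $L^{-2}$.

Now let $w$ be a solution, $r=y-Xw$, and $a\in V(w)$. The objective with design $X+tE$, evaluated at $w+ta$, is smooth near $t=0$. It bounds $\psi(X+tE)$ from above there, with equality at $0$. Its second derivative at $0$ is

$$H_w(a)-\|Xa\|^2+\|Xa+Ew\|^2-2r_ia_l\ \le\ 2H_w(a)+2R^2-2r_ia_l.$$

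Hence $\Theta_{il}\ge2r_ia_l-2H_w(a)$. Optimizing over real multiples of $a$ gives $r_i^2a_l^2\le2\Theta_{il}H_w(a)$. Summing over $i,l$ yields $\|r\|^2\|a\|^2\lesssim H_w(a)$.

If $Kw\ne0$, conclude by (4). If $Kw=0$, then $V(w)=\ker K$ and Lemma 2.1 applies. □

### 2.2 Global behavior of ADMM

**Theorem 1.** *Consider problem (1) with a penalty of depth $h$, in model (A) or (B). With probability at least $1-1/L$, the following hold simultaneously for all $\rho>0$ and all $x^{(0)}\in\mathbb R^q$, where $M:=L+\rho+1/\rho+\|x^{(0)}\|$.*

*(a)* ***Uniqueness and separation.*** *There is a unique solution $w^*$, and*

$$\gamma:=\min\big(\{1\}\cup\{\|K_jw^*\|:j\in S(w^*)\}\big)\ \ge\ L^{-C(h+1)}.$$

*(b)* ***Global Q-linear convergence.*** *For every $k\ge0$,*

$$D(x^{(k+1)})\le(1-\gamma M^{-C})\,D(x^{(k)}),\qquad\|w^{(k+1)}-w^*\|\le M^CD(x^{(k)}).$$

*In particular, for $\varepsilon\in(0,1]$, we have $\|w^{(k)}-w^*\|\le\varepsilon$ whenever $k\ge M^{C(h+1)}\log(2/\varepsilon)$.*

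*(c)* ***Identification of the active set.*** *For every $k\ge M^{C(h+1)}$,*

$$\{j:\|z_j^{(k)}\|>1/k\}=S(w^*).$$

*If $K$ has full row rank, the support of $z^{(k)}$ itself equals $S(w^*)$ for these $k$.*

**Proof of Theorem 1.** We work on the event where Lemmas 2.1–2.3 hold. The rest of the argument is deterministic.

*Part (a).* A solution $w^*$ exists by coercivity, and $\alpha(w^*)\le1-\eta$ by Lemma 2.2. Any solution $w'$ therefore lies in $V(w^*)$. As $F$ is constant between the two, $H_{w^*}(w'-w^*)=0$. Lemma 2.3 gives $w'=w^*$.

Fix $j_0\in S(w^*)$ and a splitting that attains the depth. Let $\mathcal T$ consist of $j_0$ and of all blocks of size at least two in its class. We shall construct a candidate with no small nonzero block in $\mathcal T$, and then show that it equals $w^*$.

For $A\subseteq\mathcal T$, let $\operatorname{ht}(A)$ be the greatest length of a sequence in $\mathcal T$ in which each block has a row outside the span of the rows of $K_A$ and of its predecessors. Then $\operatorname{ht}(A)\le h+1$, and $\operatorname{ht}$ does not increase when $A$ grows. Moreover, $\operatorname{ht}(A\cup\{j\})\le\operatorname{ht}(A)-1$ if $j\in\mathcal T$ and $K_j$ does not vanish on $\ker K_A$.

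Let $\tau\in(0,\frac12]$, to be chosen later; no implicit constant below depends on it. Let $\hat w$ minimize the coercive lower semicontinuous function

$$w\mapsto F(w)-\tau^{\,1+\operatorname{ht}(\mathcal T\cap I(w))}.$$

Put $A=\mathcal T\cap I(\hat w)$, $B=\mathcal T\setminus A$ and $l=\operatorname{ht}(A)$. Then $\hat w$ minimizes $F$ on $\ker K_A$, so it is a candidate. Comparison with $w^*$ gives

$$F(\hat w)-F^*\le\tau^{l+1}.\tag{5}$$

For $j\in B$, let $w'$ be the projection of $\hat w$ onto $\ker K_{A\cup\{j\}}$. Minimality gives $F(w')-F(\hat w)\ge\tau^l-\tau^{l+1}\ge\tau^l/2$. On the other hand, $\|w'-\hat w\|\le\chi\|K_j\hat w\|$, and both points lie in the ball of radius $R$, where $F$ is $L^C$-Lipschitz. Hence

$$\|K_j\hat w\|\gtrsim\tau^l\qquad(j\in B).\tag{6}$$

Suppose that $\alpha(\hat w)>1+\eta$. Define

$$Q(w):=\tfrac12\|Xw-y\|^2+\lambda\sum_{j\in B}\frac{\|K_jw\|^2+\|K_j\hat w\|^2}{2\|K_j\hat w\|},\qquad\tilde F:=Q+J_{[d]\setminus B}.$$

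Then $\tilde F\ge F$, and the two functions have the same value and subdifferential at $\hat w$. By (6), $\|\nabla^2Q\|\lesssim\tau^{-l}$.

The point $\hat w$ minimizes $\tilde F+\eta J_A$ on $\ker K_A$. It is not a global minimizer, since the optimality condition would then give $\alpha(\hat w)\le1+\eta$. A global minimizer $\tilde w$ thus satisfies $K_A\tilde w\ne0$ and $\tilde F(\tilde w)\le F(\hat w)$.

We claim that there is a vector $a$ with

$$\|a\|\lesssim1,\qquad\|K_Aa\|=1,\qquad K_ja\in\mathbb R_+K_j\tilde w\quad(j\notin B).\tag{7}$$

Consider the vectors $a'$ such that $K_Aa'=K_A\tilde w/\|K_A\tilde w\|$ and $K_ja'\in\mathbb R_+K_j\tilde w$ for all $j\notin\mathcal T$ in the class of $j_0$. These last blocks are scalar, so the conditions define a polyhedron, and it contains a multiple of $\tilde w$. A minimal face of it is the solution set of a system formed by rows of $K$, with a right-hand side of norm one. It therefore contains some $a'$ with $\|a'\|\le\chi$. Set the blocks of $Ka'$ outside the class to zero and apply $K^+$. The result satisfies (7).

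By (7), both $J_{[d]\setminus B}$ and $J_A$ are affine along $\tilde w+ta$, for $t$ in an open interval containing $[0,\infty)$. By optimality of $\tilde w$, the derivative of $\tilde F(\tilde w+ta)$ at $0$ equals $-\eta J_A(a)\le-\eta\lambda$. Consequently,

$$F^*\le\min_{t\ge0}\tilde F(\tilde w+ta)\le F(\hat w)+\min_{t\ge0}\big(-\eta\lambda t+L^C\tau^{-l}t^2\big)\le F(\hat w)-L^{-C_1}\tau^l$$

for an absolute constant $C_1$. With $\tau=L^{-C_1-1}$, this contradicts (5).

So $\alpha(\hat w)\le1+\eta$, and Lemma 2.2 forces $\hat w=w^*$. Then $j_0\in B$, and (6) gives $\|K_{j_0}w^*\|\gtrsim\tau^{h+1}$.

*Part (b).* In this part $\lesssim$ hides powers of $M$. Write $z^*=Kw^*$, and let $S,I,V,\nu_j,P_j$ refer to $w^*$. We have $D(x^{(0)})\lesssim1$, and $D$ does not increase along the iterates.

Let $x$ be an iterate, with $z,u,w$ as in (2). Let $x^*=z^*+u^*$ be the nearest fixed point. Put $e=T(x)-x=Kw-z$ and $\Delta=w-w^*$. By (2),

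$$\rho K^T(u-u^*+e)=-X^TX\Delta.\tag{8}$$

We have $\langle u-u^*,z-z^*\rangle=\pi'+\pi$, where

$$\pi':=\sum_j\big(\kappa\|z_j\|-\langle u_j^*,z_j\rangle\big),\qquad\pi:=\sum_j\big(\kappa\|z_j^*\|-\langle u_j,z_j^*\rangle\big)$$

are sums of nonnegative terms. Pairing (8) with $\Delta$ and using $K\Delta=z-z^*+e$ gives

$$\|T(x)-x^*\|^2=D(x)^2-\mathcal E^2,\qquad\mathcal E^2:=\|e\|^2+2\pi'+2\pi+2\rho^{-1}\|X\Delta\|^2.\tag{9}$$

In particular $\mathcal E\le D(x)\lesssim1$. For the contraction, it suffices to prove $D(x)\lesssim\mathcal E/\sqrt\gamma$.

*Inactive blocks.* By Lemma 2.2, there is a multiplier $\rho\bar u$ with $\|\bar u_j\|\le(1-\eta)\kappa$ on $I$. Since $K^T(u^*-\bar u)=0$ and $z=Kw-e$,

$$\eta\kappa\|z_I\|\le\sum_j\big(\kappa\|z_j\|-\langle\bar u_j,z_j\rangle\big)=\pi'-\langle u^*-\bar u,e\rangle\lesssim\mathcal E.$$

*Active blocks.* For $j\in S$ we have $u_j^*=\kappa\nu_j$ and $\|u_j\|\le\kappa$. Hence $\|u_j-u_j^*\|^2\le2\kappa(\kappa-\langle u_j,\nu_j\rangle)$. Also $\|P_jz_j\|^2\le2\|z_j\|(\|z_j\|-\langle\nu_j,z_j\rangle)$, and $\|z\|\lesssim1$. Summing gives

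$$\|u_S-u_S^*\|^2\le2\kappa\pi/\gamma,\qquad\sum_{j\in S}\|P_jz_j\|^2\lesssim\mathcal E^2.\tag{10}$$

*Primal error.* Let $a$ be the projection of $\Delta$ onto $V$. Then $\|\Delta-a\|\le\chi\|z_I+e_I\|\lesssim\mathcal E$. For $j\in S$, we have $P_jK_j\Delta=P_j(z_j+e_j)$. Thus (9) and (10) give $H_{w^*}(a)\lesssim\mathcal E^2/\gamma$. By Lemma 2.3, $\|\Delta\|\lesssim\mathcal E/\sqrt\gamma$, and so $\|z-z^*\|\lesssim\mathcal E/\sqrt\gamma$.

*Dual error.* By (8)–(10), $\|K_I^T(u_I-u_I^*)\|\lesssim\mathcal E/\sqrt\gamma$. So there is $u_I'$ with

$$K_I^Tu_I'=K_I^Tu_I^*,\qquad\beta:=\|u_I'-u_I\|\lesssim\mathcal E/\sqrt\gamma.$$

Put $t=\beta/(\beta+\eta\kappa)$ and $u_I''=(1-t)u_I'+t\bar u_I$. The blocks of $u''_I$ have norm at most $(1-t)(\kappa+\beta)+t(1-\eta)\kappa=\kappa$. Hence $\rho(u_S^*,u_I'')$ is a multiplier. Also $\|u_I''-u_I\|\lesssim\beta$. Therefore

$$D(x)\le\|z-z^*\|+\|u_S-u_S^*\|+\|u_I-u_I''\|\lesssim\mathcal E/\sqrt\gamma,$$

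as required.

Finally, (9) gives $\|X\Delta\|+\|K\Delta\|\lesssim D(x)$, so $\|\Delta\|\lesssim D(x)$ by Lemma 2.1.

*Part (c).* By (a) and (b), there is $N=M^{C(h+1)}\ge\max(10,1/\gamma)$ such that

$$\|z^{(k)}-z^*\|\le D(x^{(k)})\le Ne^{-k/N}.$$

For $k\ge N^2$, the right side is less than $1/k$, while $\gamma\ge2/k$. This proves the first claim.

If $K$ has full row rank, the only fixed point is $z^*+\bar u$. Then $z_I^{(k)}=0$ as soon as $D(x^{(k)})\le\eta\kappa$. □

### 2.3 The exponent is optimal

**Theorem 2.** *Let $m$ be sufficiently large and $\lambda=1$. Let the penalty be isotropic TV on an $\ell\times m$ grid with $2\le\ell\le m$, or Sparse Variation on signals of length $m$. Let $\bar X=\mathrm{Id}$ and $2^{-\sqrt m}\le\sigma\le p^{-5}$.*

*There is $\bar y$ of norm $O(\sqrt m)$ such that, in either noise model, the following holds with probability at least $1-e^{-p}$. For every $\rho>0$, there is $x^{(0)}$ of norm at most one for which*

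$$\|w^{(k)}-w^*\|>\sigma^m\quad\text{for some }k\ge\sigma^{-m/5000}.$$

*If $\rho\le\sigma^{-1/2}$, one can take $x^{(0)}=0$.*

For $\ell=2$, and for Sparse Variation, we have $h<m$ and may take $L=1/\sigma$. With $\rho=1$, $x^{(0)}=0$ and $\varepsilon=\sigma^m$, the two theorems together give $\sigma^{-\Theta(m)}$ iterations. With the same data and anisotropic TV, $\sigma^{-O(1)}$ iterations suffice.

**Proof of Theorem 2.** We treat TV. For Sparse Variation, delete all rows below the top row and replace their pixel values by zero; every step remains valid.

Put $\theta=\sqrt\sigma$, $\omega=1/\sqrt2$ and $f(b)=b+\sqrt{1-b^2}$. We have $f'(\omega)=0$ and $1\le-f''\le3$ on $[-\frac12,\omega]$. On that interval, therefore,

$$\omega-b\le f'(b)\le3(\omega-b).\tag{11}$$

Note that $(a,a-a')$ is proportional to $(\sqrt{1-b^2},b)$ exactly when $a'=f'(b)a$.

*Step 1: flows.* A vector $v\in\mathbb R^q$ is a flow on the edges of the grid, oriented downwards and to the right, and $K^Tv$ is its net outflow.

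Let $s$ be an image with zero sum, and write $s_j=s_{1,j}$. Let $b=(b_1,\dots,b_{m-1})$, with the convention $b_0=b_m=0$. Define the flow $v(s,b)$ as follows.

- Its $j$th top block is $(s_j+b_{j-1}-b_j,\ b_j)$, without the second entry when $j=m$.
- Below the top row it is a sum of two flows. The first equals $-b_j$ on the $j$th horizontal edge of row 2. The second lives on a fixed spanning tree of rows $2,\dots,\ell$, and has outflow $s_{1,j}+s_{2,j}$ at $(2,j)$ and $s_{i,j}$ at $(i,j)$ for $i\ge3$.

Then $K^Tv(s,b)=s$ for every $b$.

Also let $w^b$ be the image that vanishes below the top row and has $w^b_{1,1}=1$ and $w^b_{1,j+1}=f'(b_j)w^b_{1,j}$.

*Step 2: the data.* Let $\bar b_j=\omega-2\theta$ for $1\le j<m$. Set

$$\bar s_{1,j}=-\bar s_{2,j}=f(\bar b_j)-\bar b_{j-1},\qquad\bar w=\theta w^{\bar b},\qquad\bar y=\bar w+\bar s,$$

with $\bar s=0$ on the other rows. The flow $v(\bar s,\bar b)$ shows that $\bar s\in\partial J(\bar w)$.

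By the chi-squared tail bound, $\|X-\mathrm{Id}\|$ and $\|y-\bar y\|$ are at most $2\sigma p$ with probability at least $1-e^{-p}$. We work on this event.

Let $s=X^T(y-Xw^*)\in\partial J(w^*)$. As $\|w^*\|=O(\sqrt p)$, we have $\|w^*+s-\bar y\|=O(\sigma p^{3/2})$. By monotonicity of $\partial J$, this also bounds $\|w^*-\bar w\|$ and $\|s-\bar s\|$. Since $\sigma p^2\le\theta/\sqrt p$,

$$\|w^*-\bar w\|_1\le\theta/4,\qquad\|s-\bar s\|_1\le\theta/4.\tag{12}$$

In particular, the tree flow in $v(s,b)$ is at most $\theta/4$ on each edge.

*Step 3: the solution decays geometrically.* Define $b_{j-1}=f(b_j)-s_j$ for $j=m,\dots,2$. By (11), (12) and induction, $|b_j-\bar b_j|\le\theta$. Hence $\theta\le f'(b_j)\le9\theta$ for $1\le j<m$.

Put $v=v(s,b)$. Its top blocks are $(\sqrt{1-b_j^2},b_j)$ for $j\ge2$. The first is $(\sqrt{1-b_1^2}-\tau,\ b_1)$, where $\tau=f(b_1)-s_1\in[-\theta,\theta]$. Since $s\in\partial J(w^*)\subseteq\partial J(0)$,

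$$J(w^b)\ge\langle s,w^b\rangle=\langle v,Kw^b\rangle=J(w^b)-\tau,$$

so $\tau\ge0$. All blocks of $v$ thus have norm at most one, and $v$ is a multiplier.

The lower blocks of $v$ have norm less than one, so $w^*$ is constant below the top row. Let $a_j$ be the excess of $w^*_{1,j}$ over that constant. By (12), $|a_1-\theta|\le\theta/2$. The first block is therefore active, which forces $\tau=0$. It follows that $a_{j+1}=f'(b_j)a_j$ for all $j<m$.

So $S=S(w^*)$ is the top row, and $z^*=Kw^*$ satisfies

$$\theta^j/2\le\|z_j^*\|\le(9\theta)^j,\qquad\gamma\ge\theta^m/2,\qquad\sum_j\|z_j^*\|\le10\theta.\tag{13}$$

*Step 4: a distant point that is almost fixed.* Let $m_0=\lfloor m/100\rfloor$. Put $\hat b_j=-\frac12$ for $m_0\le j<m$, and $\hat b_{j-1}=f(\hat b_j)-s_j$ for $j=m_0,\dots,2$.

For these last indices $s_j\le0.71$, while $f(b)-b\ge0.8$ on $[-0.5,0.6]$. The backward recursion thus exceeds $0.6$ within 13 steps and stays above it. Since $f$ is increasing on $[-\frac12,\omega]$, we also have $\hat b_j\le b_j$ throughout.

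From then on, each step divides $b_j-\hat b_j$ by at least $4$, because $f'(0.6)=\frac14$. After $\sqrt m$ more steps the difference is at most $\theta$. By (11), each later step multiplies it by at most $12\theta$. Hence

$$0\le b_j-\hat b_j\le(12\theta)^{m_0/3}\qquad(j\le m_0/2).\tag{14}$$

Let $\hat v=v(s,\hat b)$. Its top blocks have norm one for $2\le j\le m_0$. Up to $O(\theta)$, they equal $(\omega,-\frac12)$ for $m_0<j<m$ and $\frac12-\omega$ for $j=m$. Its lower blocks have norm less than one.

Up to a total error $o(1)$, the columns $m_0<j<m$ contribute $1$ each to $\|\hat v\|^2$, and the others at most $\frac32$ each. Also $b_j-\hat b_j\ge1.2$ for $m_0\le j<m$. Therefore

$$\|\hat v\|\le1.01\sqrt m,\qquad\|\hat v_S-v_S\|\ge1.19\sqrt m.\tag{15}$$

Put $\hat x=z^*+\hat v/\rho$ and $\zeta=\operatorname{soft}_\kappa(\hat x)-z^*$. The lower blocks of $\zeta$ vanish. Nonexpansiveness of $\operatorname{soft}_\kappa$ gives two bounds on the top blocks:

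- for $j\le m_0/2$, $\|\zeta_j\|\le\|\hat v_j-v_j\|/\rho$;
- for $j>m_0/2$, $\|\zeta_j\|\le2\|z_j^*\|$, because $\operatorname{soft}_\kappa(\hat v_j/\rho)=0$.

Since $G(\hat v-v)=0$, formula (3) gives $T(\hat x)-\hat x=(2G-\mathrm{Id})\zeta$. With $\delta:=\theta^{m_0/4}$, (13) and (14) now yield

$$\|T(\hat x)-\hat x\|\le\|\zeta\|\le(1+1/\rho)\,\delta.\tag{16}$$

*Step 5: the iterates.* Take $x^{(0)}=\hat x$ if $1/\theta<\rho\le\delta^{-1/2}$, and $x^{(0)}=0$ otherwise. By (13) and (15), $\|x^{(0)}\|\le1$.

Let $N=2\lceil\delta^{-1/5}\rceil$, so that $N/2\ge\sigma^{-m/5000}$. Suppose, for a contradiction, that $\|w^{(k)}-w^*\|\le\sigma^m$ for all $k\ge N/2$.

First let $\rho>\delta^{-1/2}$. The point $w^{(1)}$ minimizes $\|Xw-y\|^2+\rho\|Kw\|^2$, so $\|x^{(1)}\|\le\rho^{-1/2}\|y\|$. The steps of a nonexpansive iteration do not grow. Hence

$$\|Kw^{(N)}\|\le\|x^{(N)}\|+\|x^{(N-1)}\|\le2N\delta^{1/4}\|y\|\le\theta/4.$$

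This is incompatible with our supposition, since $\|Kw^*\|\ge\theta/2$ and $\|K\|\le3$.

Now let $\rho\le\delta^{-1/2}$. By nonexpansiveness, (13), (15) and (16),

$$\rho\|x^{(N)}-\hat x\|\le\rho\|x^{(0)}-\hat x\|+N(1+\rho)\delta\le1.1\sqrt m.$$

The map $x\mapsto u$ is nonexpansive and sends $\hat x$ to $\hat v/\rho-\zeta$. With (15), we obtain $\|\rho u_S^{(N)}-v_S\|\ge1$.

Put $\pi_k=\langle z^*,v/\rho-u^{(k)}\rangle$. By (13), $0\le\rho\pi_k\le1$. The first inequality in (10) and the identity (8) hold for any instance and any fixed point. The former gives

$$\rho\pi_N\ge\gamma/2\ge\theta^m/4.$$

In the latter, substitute $e=K(w^{(k+1)}-w^{(k)})+u^{(k)}-u^{(k-1)}$ and pair with $w^*$. This gives

$$2\pi_k-\pi_{k-1}=\langle z^*,K(w^{(k+1)}-w^{(k)})\rangle+\rho^{-1}\langle Xw^*,X(w^{(k+1)}-w^*)\rangle.$$

Both $\|z^*\|$ and $\|w^*\|$ are $O(\theta)$, so the right side is at most $(1+1/\rho)\sigma^m$ for $k\ge N/2$. Iterating, we find

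$$\theta^m/4\le\rho\pi_N\le2^{-N/2}+2\delta^{-1/2}\theta^{2m},$$

which is false for large $m$. □

## 3 Relation to prior work

### 3.1 Local rates under non-degeneracy

Liang, Fadili and Peyré [3] prove identification and local linear convergence for partly smooth functions. Gil Torres, Jacobs and Zhang [4] obtain an asymptotic linear rate for isotropic TV compressed sensing. Ding, Lu and Yang [5] prove linear convergence near strictly complementary solutions of conic and composite problems.

**Comparison with [1].** The two hypotheses of [1] imply that $\alpha(w^*)<1$ and that $H_{w^*}$ is positive definite. Indeed, a null direction of $H_{w^*}$ would give a segment of fixed points, hence an eigenvalue one. The proof of Theorem 1(b) therefore gives global Q-linear convergence, with constants depending on the instance, whenever the linear rate of [1] applies. For noisy data, Theorem 1 dispenses with the hypotheses and bounds the constants. It also covers non-isolated fixed points, which occur for TV when the solution has flat two-dimensional regions.

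### 3.2 Error bounds

Han, Sun and Zhang [6] derive linear convergence from calmness. Yuan, Zeng and Zhang [7] verify such conditions for several statistical models. Díaz et al. [8] bound identification times without strict complementarity, in terms of a subregularity modulus and a stability radius.

Our proof of part (b) follows the known route from strict complementarity to an error bound, as in [5]. The constant $\chi$ is of Hoffman's type [9]. The new ingredient is the control of every solution-dependent constant, together with the proof that this control has the right order.

### 3.3 Random data

Model (B) is a smoothed analysis in the sense of Spielman and Teng [10]. The closest work we know is that of Anagnostides and Sandholm [11], who prove polynomial smoothed complexity for gradient methods on matrix games. Li and Singer [12] treat the Lasso path, and Bastounis, Cucker and Hansen [13] treat the conditioning of the Lasso support.

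In those problems randomness makes the primal and dual solutions unique. Here $K$ and the kinks of the penalty are kept exact, and $\ker K^T$ survives the noise. Theorem 2 shows that polynomial smoothed complexity can then fail.

Several of our tools are borrowed. Lemma 2.2 combines the primal-dual witness construction [14] with the idea of gap estimates from [10, 15]. Lemma 2.3 is a quantitative relative of generic quadratic growth [16], based on semiconcavity of the value function. The majorant $Q$ is that of iteratively reweighted least squares. The geometric decay in Theorem 2 was suggested by the nested soft-thresholdings of [17].

## 4 Two worked examples

**The threshold in Theorem 1(c) is needed.** Take $p=1$, $X=1$, $K=(1,1)^T$ with scalar blocks, $\lambda=1$, $\rho=2/5$, and any $y\in(0,2)$. Then $w^*=0$, and $x^*=(y-1,1)/\rho$ is a fixed point. On $\{|x_1|\le\kappa\le x_2\}$, the map $T$ is affine with linear part

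$$\frac19\begin{pmatrix}7&2\\-2&2\end{pmatrix}.$$

This matrix has the eigenvector $(-2,1)$ with eigenvalue $2/3$. Starting from $x^*+t(-2,1)$ with small $t>0$, we get $z_2^{(k)}=t(2/3)^k\ne0$ for all $k$. So exact identification can fail on an open set of data. In particular, the last assertion of [1, Theorem 1(c1)] requires non-degeneracy.

**Noise in $y$ alone does not suffice for a non-injective design.** Take the Lasso with $X=(1,\,1-t)$ for small $t>0$, $\lambda=\rho=1$, and any $y\in[2,3]$. The only fixed point is $(y,1-t)$. The point $x=(1,y)$ is at distance at least one from it, and (2) gives $\|T(x)-x\|=O(t)$. Halving the distance takes at least of order $1/t$ iterations, although all the sizes stay bounded.

## 5 Concluding remarks

On noisy data, ADMM converges globally and Q-linearly for every penalty of the form (1), with high probability and with a complexity exponent of order at most $h+1$. The complexity is polynomial for anisotropic TV and can be exponential for isotropic TV.

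We have not optimized the absolute constants. The exponent is optimal as a function of $h$, but we do not claim that it is attained by every penalty of depth $h$. In particular, for isotropic TV on square images, our bounds place its order between $\sqrt p$ and $p$.
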